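# A Simpler Scaling Algorithm for General Graph Matching Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabow and Tarjan showed that minimum critical matching, and hence minimum cost perfect matching, can be solved on a general graph in $O(\sqrt{n\alpha(m,n)\log n}\;m\log(nN))$ time and $O(m)$ space. Here $n$ and $m$ count the vertices and edges, and the costs are integers of magnitude at most $N$. This paper gives a short proof of their theorem. Each scale liquidates the inherited blossoms that contain more than half of the vertices and treats the others recursively. One inequality shows that the liquidation costs at most two extra searches, however large the blossom duals are. The only outside results needed are the standard implementations of Edmonds' search and of set merging. On a word RAM, with two known data structures, a slight variant attains the bound $O(\sqrt n\,m\log(nN))$ of Duan, Pettie and Su.

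## 1. Introduction.

Scaling algorithms for minimum cost matching are easy to analyze on bipartite graphs and have been hard to analyze on general graphs. The obstacle is the set of blossoms that one scale hands to the next. We show that these blossoms can be removed by a simple recursion.

Throughout, $n$ and $m$ are the numbers of vertices and edges, and costs are integers of magnitude at most $N$, where $N\ge1$. There are no isolated vertices. Arithmetic on integers of $O(\log(nN))$ bits takes constant time.

Edmonds [E65] gave the first polynomial algorithm for the problem, and Gabow [G85] gave a scaling algorithm with time $O(n^{3/4}m\log N)$. Gabow and Tarjan [GT91] obtained time $O(\sqrt{n\alpha(m,n)\log n}\;m\log(nN))$ and space $O(m)$. This is the theorem we reprove (Theorem 8.1). Their algorithm dissolves old blossoms gradually, by searching the "shells" between them, and its analysis tracks the error that these searches accumulate. Gabow [G20] recasts that analysis as a credit system.

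The closest work, and the simplest earlier proof that we know, is the Liquidationist algorithm of Duan, Pettie and Su [DPS]. To *liquidate* a blossom is to move its dual value onto its vertices. This keeps the duals feasible but can raise the dual objective by a huge amount. The Liquidationist controls the loss in two ways. It repairs blossoms of fewer than about $\sqrt n$ vertices by a specially ordered sequence of Edmonds searches. It keeps the duals of larger blossoms small by stopping every scale early; the vertices left free get dummy mates, which are carried through later scales and removed in a final stage. On sparse graphs it needs an integer priority queue to come within the bound of [GT91]. A second algorithm in [DPS] incorporates [G85] and runs in time $O(\sqrt n\,m\log(nN))$.

Our proof rests on the observation that the loss need not be controlled. The blossoms containing more than half of the vertices form a chain. The old matching can be rearranged to miss a vertex $\omega$ of the innermost one. When the whole chain is liquidated, the increase in the dual objective is exactly the increase in the dual of $\omega$. One vertex with a bad dual costs only one extra search. The remaining blossoms have at most half of the vertices, and recursion disposes of them. So there are no shells, no dummy vertices carried between scales, no bounds on blossom duals and no separate method for small blossoms. Every recursive call ends in the same invariant, so errors do not accumulate. The whole efficiency argument is Lemma 4.1.

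Several ingredients are borrowed. Scaling with approximately tight duals comes from [GoT, GT89], and following batches of augmentations by single ones goes back to [HK]. Liquidation, and keeping the duals of a subproblem nonnegative to protect the edges that leave it, come from [DPS]. Our chain is a relative of the major paths of [G85, GT91], and the choice of $\omega$ also occurs in the analysis of [GT91]. The depth-first search of Section 7 is a variant of the one in [GT91, G17]; we prove what we need about it.

Section 1.1 fixes the standard background. Sections 2–3 present the algorithm from the top down, and Section 4 bounds its time. Sections 5–7 supply its two subroutines. Section 8 completes the proof, and Section 9 treats other matching problems and the faster bound.

For a function $f$ and a set $S$ we write $f(S)=\sum_{x\in S}f(x)$. An edge is a set of two vertices, so $y(e)=y(u)+y(v)$ for $e=uv$. An edge *leaves* a set if exactly one of its ends is in the set. The set of vertices left free by a matching $X$ is $F(X)$. Logarithms are to base two.

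A *$v$-matching* is a matching whose only free vertex is $v$. A graph is *critical* if it has a $v$-matching for every $v$. The *minimum critical matching problem* is to find a minimum cost $v$-matching for every vertex $v$ of a critical graph. As in [GT91], the output is a blossom tree from which any of these matchings can be read off in $O(n)$ time.

### 1.1. Blossoms, duals and Edmonds' search.

A vertex is a *trivial blossom*. An odd number, at least three, of disjoint blossoms joined in a cycle by edges form a *nontrivial blossom* $B$, whose *children* they are. We identify $B$ with its vertex set. Its *blossom edges* are the edges of the cycle and the blossom edges of its children.

For $v\in B$, take the alternate edges of the cycle that miss only the child containing $v$, and continue recursively in the children. This gives a $v$-matching $M(B,v)$ of $B$, in $O(|B|)$ time. A matching *fills* a blossom $A$ if it has $\lfloor|A|/2\rfloor$ edges inside $A$. The matching $M(B,v)$ fills $B$ and all its descendants.

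A *blossom forest* for a matching $M$ is a forest of blossoms whose roots partition the vertex set $V$, such that inside each blossom $B$ the matching is $M(B,b)$ for some vertex $b$, the *base* of $B$. We can augment along an augmenting path of the graph with the root blossoms contracted, by changing the bases of the blossoms on the path. The forest remains a blossom forest.

We maximize weight rather than minimize cost. The weights $w$ will always be even integers. *Dual functions* $y,z$ assign an integer $y(v)$ to each vertex and a nonnegative even integer $z(B)$ to each nontrivial blossom. The *slack* of an edge is
$$s(e)=y(e)+z(\{B\mid e\subseteq B\})-w(e).$$
For even $k$, a *$k$-structure* is a matching, a blossom forest and dual functions such that
$$\begin{aligned}
&s(e)\ge0 &&\text{for every edge } e; &&(1a)\\
&s(e)\in\{0,2,\dots,k\} &&\text{for every matched or blossom edge } e; &&(1b)\\
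&y(v)\ge 0 &&\text{for every vertex } v. &&(1c)
\end{aligned}$$

To *raise* a root blossom $B$, add 1 to $y$ throughout $B$ and, if $B$ is nontrivial, subtract 2 from $z(B)$. To *lower* $B$, do the reverse. These operations change only the slacks of edges leaving $B$, by $+1$ and $-1$ respectively. To *clean* the forest, delete nontrivial roots with $z=0$ until there are none. Cleaning preserves a $k$-structure, and afterwards any root can be raised without making $z$ negative.

We use two published results.

*Edmonds' search* ([E65], implemented as in [GMG]; see [DPS, Section 2.2] for the form with prescribed roots). Suppose (1a) and (1b) hold with $k=0$, and some augmenting path starts at the free vertex $r$. A search rooted at $r$ changes the duals and blossoms, and then augments along a path from $r$. It preserves (1a) and (1b) with $k=0$, and does not change $y$ at any other free vertex. It uses $O(m\log n)$ time and $O(m)$ space. (The duals stay integral because, with $w$ and $z$ even, $y$ has constant parity on the search tree.)

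*Set merging* [T75]. A sequence of $O(m)$ union and find operations on $n=O(m)$ elements takes $O(m\alpha(m,n))$ time.

## 2. The matching algorithm: the *scaling* routine.

This section reduces the problem to one routine, *refine*. We start with weak duality. The *dual objective* is $D=y(V)+\sum_B z(B)\lfloor|B|/2\rfloor$.

**Lemma 2.1.** Let $y,z$ satisfy (1a), and let $X$ be a matching.

(a) $w(X)\le D-y(F(X))$.

(b) If $X$ fills every blossom with positive $z$, and its edges have slack at most $k$, then $w(X)\ge D-y(F(X))-k|X|$.

**Proof.** Sum the definition of slack over $X$. This gives $w(X)=y(V)-y(F(X))+\sum_B z(B)x_B-s(X)$, where $x_B\le\lfloor|B|/2\rfloor$ is the number of edges of $X$ inside $B$. ∎

A *fine* structure is a 2-structure in which every free vertex has $y=1$. By part (b) its matching $M$ satisfies
$$w(M)\ge D-|F(M)|-2|M|=D-n.\qquad(2)$$
A *coarse* structure is a 6-structure in which $y$ is even, $z$ is divisible by 4, and every free vertex has $y\le2$. The *refine* routine turns a coarse structure into a fine structure for the same weights.

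The *scaling routine* is given positive integral weights $\bar w$ with maximum $W$. Let $h=\lceil\log W\rceil$ and $w_j=2\lceil\bar w/2^j\rceil$. Since $w_h$ is identically 2, the empty matching with trivial blossoms and $y=1$ is a fine structure for $w_h$. The routine starts there and executes two steps for $j=h-1,\dots,0$.

*Double Step.* Double $y$ and $z$, and replace $w_{j+1}$ by $w_j$.

*Refine Step.* Call *refine*. ∎

Since $2w_{j+1}-w_j\in\{0,2\}$, the Double Step changes a slack $s$ to $2s$ or $2s+2$. So it makes a fine structure coarse, and the routine ends with a fine structure for $w=2\bar w$.

**Lemma 2.2.** Let $G$ be critical, with costs $c$, and let $\bar w=n(3nN-c)$. In a fine structure for $w=2\bar w$ the set $V$ is a blossom, and $M(V,v)$ is a minimum cost $v$-matching for every $v$.

**Proof.** The weights lie between $2n(3n-1)N$ and $2n(3n+1)N$. Let $M$ be the matching of the structure and $X$ any $v$-matching. Since $|M|\le|X|=(n-1)/2$, Lemma 2.1(a) and (2) give
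$$y(v)\le D-w(X)\le n+w(M)-w(X)\le n+2n(n-1)N<2n^2N.$$
An edge $e$ joining two root blossoms would have $w(e)\le y(e)<4n^2N$, which is less than every weight. A critical graph is connected, so there is only one root blossom.

By Lemma 2.1, $w(M(V,v))\ge D-y(v)-(n-1)\ge w(X)-(n-1)$. All weights are multiples of $2n$, so $w(M(V,v))\ge w(X)$. As all $v$-matchings have the same size, $M(V,v)$ has minimum cost. ∎

For these weights there are $O(\log(nN))$ scales. It remains to implement *refine* in $O(\sqrt{n\alpha(m,n)\log n}\;m)$ time.

## 3. The *refine* routine.

This section gives the recursion and shows that it is correct. Except in Lemma 4.2, in Sections 3–6 the symbols $G$, $w$, $n$ and $m$ refer to the current call.

A 2-structure is *regular* if every free vertex has $y\ge1$. A free vertex is *active* if it has $y>1$. Thus a regular structure with no active vertex is fine. We use two subroutines with the following properties, which are established in Sections 5–7.

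**(S)** Given a regular structure with an active vertex, *search* produces a regular structure with fewer active vertices. It takes $O(m\log n)$ time.

**(P)** Given a regular structure whose active vertices have $y$ values of equal parity, *phase* produces a regular structure. No $y$ value falls by more than 1. A vertex that is active afterwards was active before, and its $y$ value has fallen by exactly 1. The routine takes $O(m)$ time plus $O(m)$ set-merging operations on at most $n$ elements.

The matching and blossoms of the given coarse structure are called *old*. An old blossom is *large* if it has more than $n/2$ vertices. The maximal old blossoms that are not large are the *pieces*. The positive integer $\tau$ below is chosen in Section 4.

**procedure** *refine*.

If $G$ is a single vertex, set $y=1$ and return. Otherwise execute four steps.

*Liquidate Step.* For every large blossom $B$, add $z(B)/2$ to $y$ throughout $B$ and set $z(B)$ to 0. Call the resulting duals $\tilde y,\tilde z$.

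*Recurse Step.* For every piece $C$, call *refine* on the subgraph induced by $C$, with weights $w(e)-\tilde y(e)$. Pass it the old matching, blossoms and $z$ values within $C$, and $y=0$. Let $y_C$ be the vertex duals it returns. Take the union of the returned matchings, forests and $z$ values, and set $y=\tilde y+y_C$ on each piece $C$.

*Phase Step.* Call *phase* $\tau$ times.

*Search Step.* Call *search* until no vertex is active. ∎

**Lemma 3.1.** The Recurse Step ends with a regular structure in which $y\ge\tilde y$, and every free vertex has the odd value $y=\tilde y+1$. The *refine* routine returns a fine structure.

**Proof.** We use induction on $n$. Liquidating $B$ increases the slack of edges leaving $B$ and changes no other slack. So $\tilde y,\tilde z$ satisfy (1a). Also $\tilde y$ is even and nonnegative, since the old structure is coarse.

The pieces partition $V$, and each lies inside or outside each large blossom. So the structure passed for a piece $C$ has even weights and the old slacks. Its only free vertex is the base of $C$, which has $y=0$. Hence it is coarse, and by induction the structure returned is fine.

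In the combined structure an edge inside a piece keeps the slack it was returned with. This covers all matched and blossom edges. An edge $e$ between two pieces lies in no blossom with positive $\tilde z$, so $w(e)\le\tilde y(e)\le y(e)$. This proves the first assertion. The second follows from (P) and (S). ∎

## 4. Efficiency: counting the active vertices.

This section shows that the Phase Step leaves few active vertices. By Lemma 3.1 and (P), at the end of that step $y\ge\tilde y-\tau$, and every active vertex has $y=\tilde y+1-\tau$. So the next lemma, with $t=\tau$, bounds the number of active vertices by
$$2+7n/\tau.\qquad(3)$$

**Lemma 4.1.** Let $t\ge0$, and consider any 2-structure for $G$ and $w$ with $y\ge\tilde y-t$. Suppose that $a$ of its free vertices have $y=\tilde y+1-t$ and the others have $y=1$. Then $(a-2)t\le7n$.

**Proof.** We first choose a matching $M_0$ for comparison. If no old blossom is large, $M_0$ is the old matching. Otherwise the large blossoms form a chain, since any two intersect. Let $R$ be the outermost one and $\omega$ a vertex of the innermost one. Form $M_0$ from the old matching by deleting all edges with an end in $R$ and adding $M(R,\omega)$.

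In both cases $M_0$ consists of old matched and blossom edges, and it fills every old blossom. No edge of $M_0$ leaves a large blossom, because $M_0$ fills that blossom and misses its vertex $\omega$. So the edges of $M_0$ still have slack at most 6 under $\tilde y,\tilde z$.

Call $\omega$ and the old mate of the base of $R$ *exceptional*, when they exist. Any other vertex free in $M_0$ was free in the old matching and lies in no large blossom. So it has $\tilde y\le2$.

Let $M$ be the matching of the 2-structure, and put $F=F(M)$ and $F_0=F(M_0)$. Apply Lemma 2.1 to both matchings, first with $y,z$ and then with $\tilde y,\tilde z$:
$$y(F_0)-y(F)-n\;\le\;w(M)-w(M_0)\;\le\;\tilde y(F_0)-\tilde y(F)+3n.$$
With $\Delta=\tilde y-y$ this gives
$$\Delta(F)\le\Delta(F_0)+4n.$$
On $F$ we have $\Delta=t-1$ at $a$ vertices and $\Delta\ge-1$ at the others, so $\Delta(F)\ge at-n$. On $F_0$ we have $\Delta\le t$ at the exceptional vertices and, by (1c), $\Delta\le2$ at the others. So $\Delta(F_0)\le2t+2n$, and the lemma follows. ∎

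Now let $n$ and $m$ refer to the input graph, and write $\alpha=\alpha(m,n)$. A call at recursion depth $d$ has at most $n_d=n/2^d$ vertices. It uses
$$\tau=\tau_d=\Big\lceil\sqrt{n_d\log n/\alpha}\,\Big\rceil.$$

**Lemma 4.2.** One scale takes $O(\sqrt{n\alpha\log n}\;m)$ time.

**Proof.** The calls at depth $d$ work on disjoint subgraphs. Liquidating, forming the subproblems and combining their results take $O(m)$ time in all. The $i$th phases of these calls together make $O(m)$ set-merging operations on at most $n$ elements, so they take $O(m\alpha)$ time. By (3), each call makes at most $2+7n_d/\tau_d$ searches. Hence the time at depth $d$ is
$$O\big(\tau_d\,m\alpha+(1+n_d/\tau_d)\,m\log n\big)=O\big(\sqrt{n_d\,\alpha\log n}\;m+m\log n\big).$$
Sum over $d\le\log n$. The first terms decrease geometrically, and the second terms total $O(m\log^2n)=O(\sqrt n\,m)$. ∎

## 5. The *search* routine.

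This section obtains (S) from Edmonds' search. The following device enforces (1c), here and in the next section. The *pendant* of a vertex $v$ is a temporary free vertex $v^*$ with $y(v^*)=0$, joined to $v$ by an edge of weight 0. That edge has slack $y(v)$.

**procedure** *search*.

Let $w'=w+s$ on matched and blossom edges, and $w'=w$ on other edges. Give every vertex its pendant. Run Edmonds' search for the weights $w'$, rooted at an active vertex $r$. Delete the pendants and clean the forest. If a free vertex now has $y=0$, raise its root blossom. ∎

**Lemma 5.1.** The *search* routine has property (S).

**Proof.** The weights $w'$ are even and satisfy (1a) and (1b) with $k=0$. The edge $rr^*$ is an augmenting path. So Edmonds' search applies. Since $w'-w\in\{0,2\}$, its result satisfies (1a) and (1b) for $w$ with $k=2$. The pendants keep $y=0$, so (1a) on their edges gives (1c).

The search matches $r$ and does not change $y$ at the other free vertices. If its path ends at a pendant $v^*$, then $vv^*$ has slack 0, and deleting the pendants leaves $v$ free with $y(v)=0$. (Possibly $v=r$.) No matched or blossom edge leaves the root blossom of $v$, and it contains no other free vertex. So raising it preserves the 2-structure and makes $y(v)=1$. Thus $r$ is no longer active and no vertex has become active. The work outside Edmonds' search is linear. ∎

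## 6. The *phase* routine.

This section obtains (P) from one search of an unweighted graph $H$. We call the vertices of $H$ *nodes*, and allow parallel edges. The following lemma is proved in Section 7.

**Lemma 6.1.** Let $H$ be a graph with a matching, and $A$ a set of free nodes. We can find a set $\mathcal P$ of augmenting paths starting in $A$, a set $I$ of nodes, and a set $\mathcal O$ of blossoms for the matching, with these properties.

(i) The paths, the blossoms and $I$ are pairwise disjoint.

(ii) The free bases of the blossoms of $\mathcal O$ are the nodes of $A$ that are on no path. The matching pairs the remaining bases with the nodes of $I$.

(iii) Every edge leaving a blossom of $\mathcal O$ ends in $I$ or on a path.

(iv) Every blossom of $\mathcal O$ is connected in $H$ to a node of $A$.

The time is linear, apart from a linear number of set-merging operations on the nodes.

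**procedure** *phase*.

*Explore Step.* Clean the forest. Form $H$ by contracting the root blossoms and keeping, between them, the matched edges and the edges of slack 0. Add the pendant of every vertex with $y=0$. Apply Lemma 6.1, with $A$ the set of root blossoms whose bases are active.

*Augment Step.* Augment along the paths of $\mathcal P$, and delete the pendants. Add the blossoms of $\mathcal O$ to the forest, with $z=0$ on every new blossom.

*Adjust Step.* Raise every root blossom that is in $I$ or on a path. Lower every blossom of $\mathcal O$. ∎

**Lemma 6.2.** The *phase* routine has property (P).

**Proof.** Cleaning ensures that $z$ stays nonnegative. By (ii), no pendant is in $I$ or in a blossom of $\mathcal O$; in the search of Section 7 the pendants take no part in set merging. We check (1a)–(1c) in turn.

Before the Adjust Step, all lowered vertices have $y$ values of equal parity. Indeed, by (iv) each is joined to an active vertex by blossom edges and edges of $H$. These edges have even slack, and the ends of such an edge have $y$ values of equal parity.

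The slack of an edge $e$ can fall only if $e$ leaves a lowered blossom and its other end is not raised. By (iii) such an edge is not in $H$, so its slack is positive. The slack falls by 1, or by 2 if both ends are lowered. In the latter case it was even. This proves (1a).

New blossom edges come from $H$, so they have slack 0 or 2. The Adjust Step changes no slack inside a root blossom. Now consider a matched edge between two root blossoms. If it is newly matched, it had slack 0 and both its ends are raised, so it gets slack 2. Otherwise it meets no path. By (ii) it then joins a raised blossom to a lowered one, or joins two unchanged blossoms. This proves (1b).

Suppose a lowered vertex $v$ had $y(v)=0$. By (iii) its pendant would be on a path. That path would contain the node of $v$, contrary to (i). This proves (1c).

Finally consider a vertex that is free after the phase. If it was matched before, it lost a pendant mate in the Augment Step, and it was raised from 0 to 1. If it was free before, its node is on no path, since the augmentation matches a free vertex on a path and frees only vertices with $y=0$. By (ii) it was lowered if it was active, and otherwise it still has $y=1$. No vertex is lowered twice, and the time bound follows from Lemma 6.1. ∎

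## 7. The depth-first search.

This section proves Lemma 6.1. The search grows alternating trees one at a time. A node in a tree is *inner* or *outer*. The outer nodes are partitioned into blossoms, and $B(x)$ is the one containing $x$. We regard these blossoms as contracted. Thus the children of a blossom are inner nodes, and the only child of an inner node is the blossom based at its mate.

Each outer node $x$ has an alternating path $P(x)$ of even length from the free node of its tree to $x$. This path visits the blossoms and inner nodes on the tree path to $B(x)$, in order, and no others. A node is pushed on a stack when it becomes outer, and is *finished* when it is popped.

For each $r\in A$ not yet reached, start a tree with $r$ outer and $P(r)=r$. While the stack is nonempty, let $x$ be its top node and execute any step that applies. In these steps $xv$ is an unmatched edge.

*Path Step.* If $v$ is unreached and free, mark it reached and add the path $P(x),v$ to $\mathcal P$. Discard the stack, without finishing its nodes.

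*Grow Step.* If $v$ is unreached and has mate $v'$, make $v$ an inner child of $B(x)$ and $v'$ an outer child of $v$. Set $P(v')=P(x),v,v'$.

*Blossom Step.* If $v$ is finished and not in $B(x)$, let $u_1,\dots,u_k$ be the inner nodes on the tree path from $B(x)$ down to $B(v)$. This path and $xv$ form a new blossom, whose base is that of $B(x)$. Make $u_k,\dots,u_1$ outer, in this order. Let $P(u_i)$ be $P(x)$ followed by the part of $P(v)$ from $v$ back to $u_i$.

*Retreat Step.* If no edge $xv$ allows one of these steps, pop $x$. ∎

The Blossom Step presupposes the following fact.

**Lemma 7.1.** In a Blossom Step, $B(v)$ is a descendant of $B(x)$.

**Proof.** Assume this for all earlier Blossom Steps. Then every step so far has added and merged nodes only in the subtree of the blossom holding the top node. By induction on the steps, two statements hold for a node $b$ of the current tree as long as $b$ is the base of $B(b)$.

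(a) No node in the subtree of $B(b)$ was reached before $b$, and no node leaves this subtree.

(b) If $b$ is on the stack, the stack nodes in this subtree are $b$ and those above it. Otherwise there are none.

Let $b$ be the base of $B(x)$. It has been a base ever since it was reached and pushed. By (b) it is still on the stack, and by (a) $x$ was not reached before $b$. The node $v$ was not popped before $x$ was reached, since the edge $vx$ would have allowed a Path or Grow Step. So $v$ was the top node at a time when $b$ was on the stack. By (b) and (a), $v$ is in the subtree of $B(b)$. ∎

It follows that each $P(u_i)$ is a simple path, since $P(x)$ stays at or above $B(x)$ and the added part lies below $B(x)$. It is alternating and even, since the added part starts and ends with matched edges.

**Proof of Lemma 6.1.** In a Blossom Step each of $P(x),P(u_k),\dots,P(u_1)$ is a prefix of the next. In a Grow Step $P(x)$ is a prefix of $P(v')$. So at all times the path of the top node contains the entire stack. Hence in the end *every outer node is finished or lies on a path of $\mathcal P$.*

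Let $I$ consist of the inner nodes on no path, and $\mathcal O$ of the final blossoms $B(x)$ that meet no path. Each path lies in its own tree, apart from a last node that was previously unreached. This gives (i), and (iv) is clear. A path contains an inner node exactly when it meets the child of that node. Also every node of $A$ starts a tree or ends a path. This gives (ii).

For (iii), let $xv$ leave a blossom of $\mathcal O$ containing $x$. If $xv$ is matched then $v\in I$ by (ii). Suppose it is unmatched. Since $x$ is finished, $v$ was reached. If $v$ is neither in $I$ nor on a path, it is outer and finished. When the later of $x$ and $v$ was popped, no Blossom Step applied. So they are in the same blossom, a contradiction.

To implement the search, each node keeps a list of unmatched edges to examine while it is on top of the stack. Initially the list holds all its unmatched edges. When a node is finished, its unmatched edges are put back on the lists of their other ends. So each edge is examined at most four times, and a Retreat Step is due when the list of the top node is empty. Set merging maintains the blossoms $B(x)$. A Blossom Step climbs from $B(v)$ to $B(x)$, in time proportional to the number of sets it merges. The paths are not stored. As in [G76], each outer node records the edge $xv$ that made it outer, and unwinding the definition of $P(x)$ lists it in time proportional to its length. ∎

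## 8. Analysis completed: space and size of numbers.

The recursive calls share one edge array, which each call rearranges so that the edges of each piece are consecutive. A call subtracts $\tilde y(e)$ from the weights in place and restores them on return. Apart from this array, a suspended call holds data linear in its number of vertices, and these numbers decrease geometrically. So the space is $O(m)$.

All numbers have magnitude $O(W)=O(n^2N)$. In a 6-structure with weights at most $2W$, conditions (1b) and (1c) bound by $2W+6$ both the $y$ value of a matched vertex and the sum of $z$ over the blossoms containing any one vertex. A free vertex has $y\le2$ on entry to *refine* and $y\le\tilde y+1$ later. Along a chain of recursive calls, the total subtracted from the weights at a vertex is its old $y$ value plus half of some of the old $z$ values around it. So it is nonnegative and $O(W)$. Finally, the dual adjustments in an Edmonds search total at most the initial value of $y(r)$.

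Lemmas 2.2, 3.1 and 4.2 now give the theorem of Gabow and Tarjan.

**Theorem 8.1.** For integral costs of magnitude at most $N$, the minimum critical matching problem can be solved in $O(\sqrt{n\alpha(m,n)\log n}\;m\log(nN))$ time and $O(m)$ space. ∎

## 9. Other matching problems, and a faster bound.

The *scaling routine* does not need a critical graph, so it solves the usual matching problems directly.

**Theorem 9.1.** For integral costs of magnitude at most $N$, the bounds of Theorem 8.1 hold for minimum cost matching and for minimum cost maximum cardinality matching. In particular they hold for minimum cost perfect matching, when a perfect matching exists.

**Proof.** By (2), Lemma 2.1(a) and (1c), the matching of a fine structure is within $n$ of the maximum weight. If $\bar w$ is divisible by $n$, it therefore has maximum weight. With $\bar w=n(3nN-c)$ a larger matching is always heavier, so we get a maximum cardinality matching of minimum cost. For a minimum cost matching, discard the edges of nonnegative cost and use $\bar w=-nc$. ∎

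Two further data structures, both for the word RAM, give the bound of [DPS].

First, set merging takes linear time when the elements form a tree that grows by adding leaves, and each union joins a node's set to its parent's [GT85].

Second, Edmonds' search may be rooted at any set of free vertices whose $y$ values have equal parity. Each unit dual adjustment then lowers $y$ by 1 at every root, by at most 1 elsewhere, and leaves the other free vertices unchanged. A search with $O(m)$ unit adjustments takes $O(m)$ time [DPS, Sections 2.2 and 5].

**Theorem 9.2.** On a word RAM, the problems of Theorems 8.1 and 9.1 can be solved in $O(\sqrt n\,m\log(nN))$ time.

**Proof.** The unions of Section 7 follow the edges added in Grow Steps, so a phase takes linear time. Take $\tau_d=\lceil\sqrt{n_d}\rceil$. While three or more vertices are active, root each Edmonds search at all of them. After the search, raise the root blossom of every free vertex with $y=0$. The proof of Lemma 5.1 is otherwise unchanged.

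Consider such a search just before it augments. Let $t$ be $\tau$ plus the number of unit adjustments made so far in this Search Step. Lemma 4.1 applies with $a\ge3$, so $t$ is at most seven times the number of vertices of the call. Hence the search takes linear time. At most two searches remain in each call, and these are done as before. By (3), depth $d$ takes $O(\sqrt{n_d}\,m+m\log n)$ time, and the sum over $d$ is $O(\sqrt n\,m)$. ∎

## 10. Concluding remarks.

The time bounds proved here are those of [GT91] and [DPS]; the contribution is the route to them. The old blossoms enter the efficiency argument in one place, the choice of $M_0$ in Lemma 4.1. It would be interesting to know whether a similar choice simplifies the scaling algorithm for $f$-factors of [G20].
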